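# THE OPTIMAL RATE OF CONVERGENCE UNDER QUADRATICALLY DECAYING NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization, from function values alone, of a smooth function of $N\ge2$ variables with a nondegenerate, well separated global minimizer. Each value carries an arbitrary error of at most a known fraction $\epsilon<1$ of the optimality gap. We show that, for fixed $\epsilon>0$, the best asymptotic cost of a digit of accuracy is $(1-\epsilon^2)^{-N/2}$ evaluations, up to a factor polynomial in $N$. A deterministic method attains this cost without being told the Hessian, and the lower bound holds for all randomized methods. As $\epsilon\to0$, the best deterministic r-factor per evaluation is of exact order $\epsilon^{1/(N+1)}$. Only function evaluations are counted, not arithmetic.

**Key words.** noisy optimization, implicit filtering, global optimization, evaluation complexity, isodiametric inequality

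**AMS subject classifications.** 65K05, 90C26, 90C56, 90C60

## 1. Introduction.

In this paper we determine how fast a function

$$f(x)=f_s(x)+\phi(x) \tag{1.1}$$

on $R^N$ can be minimized when $f_s$ has a nondegenerate global minimizer $x^*$ and the noise satisfies

$$|\phi(x)|\le\epsilon\,(f_s(x)-f_s(x^*)). \tag{1.2}$$

Quadratic decay of the noise is the borderline case in the theory of implicit filtering. Gilmore and Kelley [7] proved linear convergence when its constant is sufficiently small. Choi and Kelley [3] proved superlinear convergence of an idealized BFGS variant under faster decay, and remarked that quadratic decay would not suffice. This leaves open how small $\epsilon$ has to be and what rate is then possible. The question makes sense for every $\epsilon<1$, because $x^*$ remains the unique global minimizer of $f$, although local minima may accumulate there.

Our main result, Theorem 3.10, answers it for known $\epsilon$ and a well separated minimizer (Assumption 2.1). Write the best attainable r-factor per evaluation as $e^{-\rho}$, and let $\kappa=(1+\epsilon)/(1-\epsilon)$. For deterministic and randomized methods alike,

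$$\frac{(1-\epsilon^2)^{N/2}}{CN^2\log(N\kappa)}\le\rho\le\frac{9(1-\epsilon^2)^{N/2}}{N\epsilon^2}, \tag{1.3}$$

where $C$ is an absolute constant. In particular, the asymptotic cost of a digit is polynomial in $N$ exactly when $\epsilon=O(\sqrt{\log N/N})$. For deterministic methods we also show that $(N+1)\rho=\log(1/\epsilon)+O(\log N)$.

When $f_s$ is a quadratic with known Hessian, we obtain nonasymptotic bounds with the same exponential factor. This is the problem of globally minimizing an arbitrary function that lies between two paraboloids with a common vertex and curvature ratio $\kappa$. The base of its complexity is thus $(\kappa+1)/(2\sqrt\kappa)$. For two known quadratics that are not proportional we bound the cost above and below in terms of a determinant, but do not identify the exact base.

Earlier work gives thresholds for polynomial cost, or exponential bounds that do not match. Covering arguments, as in [5] and [11], yield linear convergence for all $\epsilon<1$. Their constant is a covering number, which is at least $\kappa^{N/2}$ by comparison of volumes. For $\epsilon=1/2$ this is about $1.732^N$, whereas (1.3) gives about $1.155^N$. For convex $f_s$, the method of [1] has polynomial cost when the noise is $1/N$ times the target accuracy, and that paper also treats noise that decays near the optimum. Superpolynomial lower bounds for noisy convex problems are proved in [13] and [9]. The admissible level of bounded noise for highly smooth strongly convex problems is found, up to a logarithmic factor, in [10].

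Several of our tools are borrowed. Hiding a random direction behind a symmetric function is the method of [13] and [9], and nested hidden directions are used for exact values in [4]. Greedy elimination of candidates is generalized binary search [12], and our restarts are a form of identification by enumeration [8]. The main new step is Lemma 3.1, which uses the isodiametric inequality to show that every set of candidates can be reduced at the optimal rate.

In § 2 we describe the problems and the algorithms. In § 3.1 we analyze the algorithms for a known Hessian, and in § 3.2 we prove the lower bounds. In § 3.3 we remove the need for the Hessian and an initial iterate. We also show there that, with an unknown Hessian, the rate (1.3) cannot in general hold uniformly in $f$.

## 2. Sampling Methods.

We assume $N\ge2$. Norms are Euclidean, $B(v,r)$ is the closed ball with center $v$ and radius $r$, and $\omega$ is the volume of the unit ball. Logarithms are natural, and $C$ stands for absolute constants.

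A *sampling method* evaluates $f$ at points $x_1,x_2,\dots$, each a measurable function of the earlier values and of a random seed. It is *deterministic* if it ignores the seed. We let $b_n$ be a point of least value among the first $n$. Our lower bounds apply to every sampled point, and not only to $b_n$.

### 2.1. The Model Problem.

ASSUMPTION 2.1. *The function $f$ has the form* (1.1), *and:*

1. *$f_s$ is twice continuously differentiable near $x^*$ and $\nabla^2f_s(x^*)$ is positive definite.*
2. *$\inf\{f_s(x):\|x-x^*\|\ge r\}>f_s(x^*)$ for every $r>0$.*
3. *Inequality* (1.2) *holds for all $x$, with $0<\epsilon<1$.*

A method for this problem is given only $N$ and $\epsilon$. It *attains the rate* $\rho$ if, for every such $f$, with probability one,

$$\liminf_{n\to\infty}\frac1n\log\frac1{\|b_n-x^*\|}\ge\rho .$$

We let $\rho_d$ be the supremum of the rates attained by deterministic methods, and $\rho_r$ the supremum over all methods. Our estimates are in terms of

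$$\Psi(\epsilon)=\int_\epsilon^1(1-t^2)^{N/2-1}\,\frac{dt}{t}.$$

Since $t\le1/t\le t/\epsilon^2$ on $[\epsilon,1]$,

$$\frac{(1-\epsilon^2)^{N/2}}{N}\le\Psi(\epsilon)\le\frac{(1-\epsilon^2)^{N/2}}{N\epsilon^2}. \tag{2.1}$$

### 2.2. An Idealized Problem.

In the idealized problem the method is given $\epsilon>0$ and a symmetric matrix $A\succ\epsilon I$. For some unknown $c$ and $x^*$,

$$\left|f(x)-c-(x-x^*)^TA(x-x^*)\right|\le\epsilon\|x-x^*\|^2. \tag{2.2}$$

We define

$$E=\epsilon A^{-1},\qquad S=(I-E^2)^{1/2},\qquad D=\frac1{\det S},\qquad \kappa=\frac{\lambda_{\max}(A)+\epsilon}{\lambda_{\min}(A)-\epsilon}.$$

A quadratic $f_s$ with known Hessian and noise (1.2) reduces, by a linear change of variables, to the case $A=I$. Then $\kappa$ is as in § 1 and

$$D=(1-\epsilon^2)^{-N/2}=\left(\frac{\kappa+1}{2\sqrt\kappa}\right)^N.$$

More generally, suppose that $f-c$ lies between the quadratic forms in $x-x^*$ with matrices $0\prec P\prec Q$. Changing variables so that $Q-P=2\epsilon I$ gives (2.2), with

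$$D=\frac{\det((P+Q)/2)}{\sqrt{\det P\,\det Q}}.$$

### 2.3. The Algorithms.

Even when the noise is large, the sign of a centered difference rules out a ball.

LEMMA 2.1. *Let* (2.2) *hold at $y\pm Ew$. If $\|x^*-(y+w)\|<\|Sw\|$, then $f(y+Ew)<f(y-Ew)$.*

*Proof.* Put $a=x^*-y$ and $h=Ew$, so that $Ah=\epsilon w$. Then

$$\begin{aligned}f(y-h)-f(y+h)&\ge(a+h)^T(A-\epsilon I)(a+h)-(a-h)^T(A+\epsilon I)(a-h)\\&=2\epsilon\left(2a^Tw-\|a\|^2-\|Ew\|^2\right)\\&=2\epsilon\left(\|Sw\|^2-\|a-w\|^2\right)>0.\qquad\square\end{aligned}$$

The basic algorithm starts from a ball $B(z,R)$ that is supposed to contain $x^*$. It uses the scales

$$r_j=\frac R{2N\kappa}\left(1+\frac1N\right)^j,\qquad j\ge-1.$$

Let $J$ be the least index with $r_J\ge2(N+1)R$, and let $p=1/(e^4JD)$. The algorithm keeps a finite set $Z$ of candidates. A ball is *heavy* if it contains at least $p|Z|$ points of the current set $Z$. All choices are made by a fixed rule.

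ALGORITHM 2.1. `sieve`$(z,R)$

1. Let $Z$ be a maximal subset of $B(z,R)$ whose points are more than $r_0/N$ apart.
2. While $Z$ is not empty:

   (a) If some ball $B(v,r_0)$ is heavy, evaluate $f(v)$ and delete that ball from $Z$.

   (b) Otherwise, choose two heavy balls $B(y\pm w,r_j)$ with $0\le j\le J+1$ and $\|Sw\|>r_{j+1}$. If $f(y+Ew)\ge f(y-Ew)$, delete $B(y+w,r_j)$ from $Z$. If not, delete $B(y-w,r_j)$.
3. Return an evaluated point of least value.

Lemma 3.1 will show that step 2(b) can always be carried out. The set $Z$ is exponentially large, so `sieve` is economical only in evaluations.

For small noise and $A=I$ we use instead a Newton step with a simplex gradient [2]. Let the unit vectors $d_0,\dots,d_N$ be the vertices of a regular simplex, so that $\sum d_i=0$ and $\sum d_id_i^T=\frac{N+1}NI$.

ALGORITHM 2.2. `simplex`$(z,R)$

1. Return $z-\frac N{2R(N+1)}\sum_{i=0}^Nf(z+Rd_i)\,d_i$.

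For the model problem we call one of these routines, with $A=I$, in varying coordinates. Below, `step` is the chosen routine and $\beta<1$ is the factor by which it is meant to reduce $R$. Fix a dense sequence in $R^N$. Fix also a list of all quadruples $(W,z_0,R,K)$ with rational entries, where $W$ is a nonsingular matrix, $z_0\in R^N$, and $R,K>0$.

ALGORITHM 2.3. `restart`(`step`, $\beta$)

1. Take the next quadruple $(W,z_0,R,K)$ from the list.
2. For $k=0,1,\dots$

   (a) Compute $z_{k+1}$ by applying `step`, in the variable $Wx$, to the ball $\|W(x-z_k)\|\le\beta^kR$.

   (b) If $k$ is a perfect square, evaluate $f$ at the next unused point of the dense sequence.

   (c) Let $b$ be the best point evaluated so far. If $\|b-z_i\|>K\beta^i$ for some $i\le k$, go to step 1.

## 3. Rates of Convergence.

### 3.1. Local Theory.

We use the isodiametric inequality [6, § 2.2]: a measurable subset of $R^N$ of diameter at most $2r$ has volume at most $\omega r^N$.

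LEMMA 3.1. *Let $Z\subset B(z,R)$ be finite and nonempty. If no ball of radius $r_0$ is heavy, then there are heavy balls $B(y\pm w,r_j)$ with $0\le j\le J+1$ and $\|Sw\|>r_{j+1}$.*

*Proof.* For $0\le j<J$ define the Borel set

$$G_j=\{v: B(v,r_j)\text{ is not heavy and }B(v,r_{j+2})\text{ is heavy}\}.$$

Suppose the conclusion fails. Then $\|S(v-v')\|\le2r_{j+3}$ for all $v,v'\in G_j$. The isodiametric inequality, applied to $SG_j$, gives

$$\operatorname{vol}(G_j)\le D\,\omega\,r_{j+3}^N. \tag{3.1}$$

Let $a$ be uniform on $Z$, and let $U$ be independent of $a$ and uniform on $B(0,N/(N+1))$. Consider the balls $B_j=B(a+r_jU,r_j)$. By hypothesis $B_0$ is not heavy. The ball $B_J$ is heavy, because it contains $B(a,r_J/(N+1))\supset B(a,2R)\supset Z$. So there is always an index $0\le j<J$ for which $B_j$ is not heavy and $B_{j+1}$ is.

The centers of these two balls are at most $r_{j+1}-r_j\le r_{j+2}-r_{j+1}$ apart. Hence $B_{j+1}\subset B(a+r_jU,r_{j+2})$, and so $a+r_jU\in G_j$. Therefore

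$$1\le\sum_{j=0}^{J-1}\Pr(a+r_jU\in G_j). \tag{3.2}$$

For fixed $j$, the vector $r_jU$ is uniform on $B(0,r_{j-1})$. The density of $a+r_jU$ at $v$ is thus

$$\frac{|Z\cap B(v,r_{j-1})|}{|Z|\,\omega\,r_{j-1}^N},$$

which is less than $p/(\omega r_{j-1}^N)$ on $G_j$. By (3.1), each term in (3.2) is at most $pD(1+1/N)^{4N}<e^4pD=1/J$. This is a contradiction. □

THEOREM 3.2. *For every function $f$,* `sieve` *makes at least one and at most $CN^2D\log^2(N\kappa)$ evaluations, all in $B(z,16NR)$. If $\|z-x^*\|\le R$ and* (2.2) *holds on $B(z,16NR)$, then the output $z_+$ satisfies*

$$\|z_+-x^*\|\le\frac R{N\sqrt\kappa}.$$

*Consequently, if $\|z-x^*\|\le R$ and* (2.2) *holds everywhere, repeated calls reach any accuracy $\delta\le R$ with at most*

$$CN^2D\,\log(N\kappa)\,\log(N\kappa R/\delta)$$

*evaluations.*

*Proof.* Comparison of volumes shows that initially $|Z|\le(1+4N^2\kappa)^N$. Each pass through step 2 uses one or two evaluations and deletes at least a fraction $p$ of $Z$. So there are at most $1+e^4JDN\log(1+4N^2\kappa)$ passes. Since $J\le CN\log(N\kappa)$, the count follows.

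Every ball that is used meets $B(z,R)$ and has radius at most $r_{J+1}\le\frac92(N+1)R$. Its center therefore lies in $B(z,8NR)$. As $\|E\|<1$, the points $y\pm Ew$ lie in $B(z,16NR)$.

By maximality, the initial set $Z$ contains a point $a$ with $\|a-x^*\|\le r_0/N$. If $a\in B(y+w,r_j)$ in step 2(b), then

$$\|x^*-(y+w)\|\le r_j+r_0/N\le r_{j+1}<\|Sw\|.$$

By Lemma 2.1 this ball is not the one deleted. The same argument applies to $B(y-w,r_j)$. Hence $a$ is deleted in step 2(a), and $f$ is then evaluated at a point $v$ with $\|v-x^*\|\le2r_0$. From $f(z_+)\le f(v)$ and (2.2) we obtain $\|z_+-x^*\|\le2\sqrt\kappa\,r_0=R/(N\sqrt\kappa)$.

The last assertion follows by making $\lceil\log(R/\delta)/\log(N\sqrt\kappa)\rceil$ calls. □

LEMMA 3.3. *Let $A=I$ and $\|z-x^*\|\le R$, and let* (2.2) *hold on $B(z,R)$. Then the output of* `simplex` *satisfies $\|z_+-x^*\|\le\epsilon\sqrt{N+1}\,R$.*

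*Proof.* Let $a=x^*-z$ and write $f(z+Rd_i)=c+R^2+\|a\|^2-2Rd_i^Ta+\phi_i$. Then

$$z_+-x^*=-\frac N{2R(N+1)}\sum_i\phi_id_i .$$

We have $\|\sum\phi_id_i\|^2\le\frac{N+1}N\sum\phi_i^2$, and (2.2) gives

$$\sum_i\phi_i^2\le\epsilon^2(N+1)\left((R^2+\|a\|^2)^2+\frac{4R^2\|a\|^2}N\right)\le\frac{4\epsilon^2R^4(N+1)^2}N.$$

Combining these relations proves the lemma. □

### 3.2. Lower Bounds.

The noise can imitate a paraboloid with the wrong vertex everywhere outside a small set. For $0<\theta<1$ let

$$V_\theta(u)=\{y:2|u^Ty|>\theta(\|y\|^2+\|u\|^2)\}.$$

For $y\notin V_\theta(u)$,

$$(1-\theta)(\|y\|^2+\|u\|^2)\le\|y-u\|^2\le(1+\theta)(\|y\|^2+\|u\|^2). \tag{3.3}$$

We say that a random vector $u$ has *spread* $L$ if its direction is uniform and, independently, $\log\|u\|$ is uniform on an interval of length $L$.

LEMMA 3.4. *If $u$ has spread $L$, then $\Pr(y\in V_\theta(u))\le2\Psi(\theta)/L$ for every $y$.*

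*Proof.* We may assume $y\ne0$. The event says that $u$ lies in one of the two open balls with centers $\pm y/\theta$ and radius $s\|y\|/\theta$, where $s=\sqrt{1-\theta^2}$. The density of $u$ is at most $1/(LN\omega\|u\|^N)$. The measure $du/\|u\|^N$ is invariant under dilations, so it suffices to integrate over $B(v,s)$ with $\|v\|=1$.

For $t<1$, the mean of $\|v+t\xi\|^{-N}=\|\xi+tv\|^{-N}$ over unit vectors $\xi$ is $1/(1-t^2)$, because the Poisson kernel has mean one. Hence each ball has probability at most

$$\frac1L\int_0^s\frac{t^{N-1}}{1-t^2}\,dt=\frac{\Psi(\theta)}L,$$

where the equality follows from the substitution $t\mapsto\sqrt{1-t^2}$. □

THEOREM 3.5. *Let $A=I$ and $0<\delta<\sqrt{1-\epsilon}$. Suppose that, whenever* (2.2) *holds with $\|x^*\|\le1$, a method samples a point at distance less than $\delta$ from $x^*$ within $n$ evaluations with probability at least $1/2$. Then*

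$$n\ge\frac1{4\Psi(\epsilon)}\log\frac{\sqrt{1-\epsilon}}\delta\ge\frac{N\epsilon^2D}4\log\frac{\sqrt{1-\epsilon}}\delta .$$

*Proof.* Let $u$ have spread $L=\log(\sqrt{1-\epsilon}/\delta)$, with $\log\|u\|\in[-L,0]$. Put $x^*=u$, $c=-(1-\epsilon^2)\|u\|^2$, and $F(x)=(1-\epsilon^2)\|x\|^2$. Let $f=F$ outside $V_\epsilon(u)$, and $f(x)=c+\|x-u\|^2$ inside. By (3.3), $f$ satisfies (2.2), and every point outside $V_\epsilon(u)$ is at least $\delta$ from $x^*$.

The method samples the same points for $f$ and for $F$, up to and including the first one in $V_\epsilon(u)$. The points sampled for $F$ are independent of $u$. Lemma 3.4 therefore gives $1/2\le2n\Psi(\epsilon)/L$. The second inequality follows from (2.1). □

For $A=I$, fixed $\epsilon$, and small $\delta$, Theorems 3.2 and 3.5 differ by a factor $O(N\log N)$. To bound asymptotic rates we need one function that is hard at all accuracies.

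THEOREM 3.6. *Let $A=I$ and $0<\epsilon<1$. For every sampling method there is an $f$ satisfying* (2.2), *with $\|x^*\|\le1$, such that with probability one*

$$\limsup_{n\to\infty}\frac1n\log\frac1{\min_{i\le n}\|x_i-x^*\|}\le9\Psi(\epsilon).$$

*Proof.* Let $0<\theta<\epsilon$ and $L>0$. Put $\zeta=(\epsilon-\theta)/4$ and $\Delta=L+\log(2/\zeta)$. Take independent vectors $u_0,u_1,\dots$ of spread $L$, with

$$-k\Delta-1-L\le\log\|u_k\|\le-k\Delta-1.$$

Then $\sum_{j>k}\|u_j\|\le\zeta\|u_k\|$ and $\sum_j\|u_j\|\le1$. Define

$$z_k=\sum_{j<k}u_j,\qquad x^*=\sum_ju_j,\qquad c=-(1-\epsilon^2)\sum_j\|u_j\|^2,$$

$$F_k(x)=(1-\epsilon^2)\Big(\|x-z_k\|^2-\sum_{j<k}\|u_j\|^2\Big).$$

Let $k(x)$ be the least $k$ with $x-z_k\notin V_\theta(u_k)$, and put $f(x)=F_{k(x)}(x)$. If there is no such $k$, then $\|x-z_k\|<2\|u_k\|/\theta$ for all $k$, so $x=x^*$. There we put $k(x)=\infty$ and $f(x)=c$.

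We first verify (2.2). For finite $k=k(x)$, let

$$s^2=\|x-z_k\|^2+\|u_k\|^2,\qquad T^2=s^2+\sum_{j>k}\|u_j\|^2 .$$

Then $f(x)-c=(1-\epsilon^2)T^2$, $s\le T\le(1+\zeta)s$, and $\|x^*-z_{k+1}\|\le\zeta s$. By (3.3),

$$(\sqrt{1-\theta}-\zeta)s\le\|x-x^*\|\le(\sqrt{1+\theta}+\zeta)s.$$

Since $\sqrt{1-\theta}\ge\sqrt{1-\epsilon}+2\zeta$ and $\sqrt{1+\theta}+\zeta\le\sqrt{1+\epsilon}$, we obtain

$$\sqrt{1-\epsilon}\;T\le\|x-x^*\|\le\sqrt{1+\epsilon}\;T .$$

This proves (2.2). As $T\ge\|u_k\|$, it also gives

$$\|x-x^*\|\ge\sqrt{1-\epsilon}\;e^{-(k(x)+1)\Delta}. \tag{3.4}$$

Let $\tau_k$ be the first $n$ with $k(x_n)>k$, so that $\tau_{-1}=1$. Let $\mathcal F_k$ be generated by the seed and $u_0,\dots,u_{k-1}$. The points that the method samples for the truncated function $F_{\min(k(x),k)}(x)$ are $\mathcal F_k$-measurable, and they agree with the true points through index $\tau_k$. In particular $\tau_{k-1}$ is $\mathcal F_k$-measurable.

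Let $m=\lfloor L/(4\Psi(\theta))\rfloor$, with $L$ large enough that $m\ge1$. If $\tau_k<\tau_{k-1}+m$, then one of the $m$ points of the truncated run that start at index $\tau_{k-1}$ lies in $z_k+V_\theta(u_k)$. By Lemma 3.4,

$$\Pr(\tau_k\ge\tau_{k-1}+m\mid\mathcal F_k)\ge1/2,$$

where the event is understood to hold if $\tau_{k-1}=\infty$. The strong law for bounded martingale differences gives $\liminf\tau_k/k\ge m/2$ almost surely. By (3.4), the upper limit in the theorem is at most $2\Delta/m$ almost surely.

As $L\to\infty$, $2\Delta/m\to8\Psi(\theta)$. So this bound is at most $9\Psi(\epsilon)$ when $\theta$ is close to $\epsilon$ and $L$ is large. Fubini's theorem lets us fix the vectors $u_k$. □

For small $\epsilon$, the next result shows that `simplex` is optimal to leading order among deterministic methods.

THEOREM 3.7. *For deterministic methods, Theorem 3.6 also holds with $9\Psi(\epsilon)$ replaced by*

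$$\frac1{N+1}\log\frac{200(N+1)^2}\epsilon .$$

*Proof.* Let $\nu=1/(2N+2)$, $\beta=\epsilon\nu^2/50$, and $s_k=\beta^k/2$ for $k\ge-1$. We supply values to the method in stages of $N+1$ points. A repeated point always receives its earlier value. Stage $k$ starts with a quadratic $q_k(x)=c_k+\|x-z_k\|^2$, where $q_0(x)=\|x\|^2$.

The first $N$ points of the stage receive the values of $q_k$, and this determines the last point. Choose a unit vector $u$ such that $u^T(x-z_k)$ has the same value $\ell'$ at the first $N$ points. Let $\ell=\ell'$ if $|\ell'|\le s_{k-1}$, and $\ell=0$ otherwise. Among the $N+2$ numbers $t=2\nu s_kj$, $0\le j\le N+1$, there is one for which $z_{k+1}=z_k+tu$ is at least $\nu s_k$ from all $N+1$ points. Put

$$q_{k+1}(x)=q_k(x)-2t\left(u^T(x-z_k)-\ell\right).$$

This quadratic has vertex $z_{k+1}$, and the last point receives its value.

The $q_k$ converge to a quadratic $q(x)=c+\|x-x^*\|^2$, and $\|x^*-z_k\|\le2s_k$. Let $x$ be first sampled in stage $k$, and let $d=\|x-x^*\|$. Then

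$$d\ge\nu s_k-2s_{k+1}\ge\nu s_k/2. \tag{3.5}$$

It follows that

$$|q(x)-q_{k+1}(x)|\le\sum_{j>k}2s_j(d+2s_j+s_{j-1})\le4\beta s_k(d+2s_k)\le\frac{40\beta}{\nu^2}d^2=\frac45\epsilon d^2 .$$

The value given to $x$ is $q_{k+1}(x)$, unless $x$ is among the first $N$ points and $|\ell'|>s_{k-1}$. In that case $\|x-z_k\|>s_k/\beta$, so $d\ge\|x-z_k\|/2$ and

$$|q_{k+1}(x)-q_k(x)|\le2s_k\|x-z_k\|\le8\beta d^2\le\epsilon d^2/5 .$$

Thus every supplied value is within $\epsilon d^2$ of $q(x)$. Setting $f=q$ at all other points gives (2.2). By (3.5) the upper limit is at most $\log(1/\beta)/(N+1)$. □

We now show that the determinant also governs the cost for general $A$. Let

$$D_-=\max\left\{D^{1/2},\ \det(I+E^2)^{1/2}\right\}.$$

THEOREM 3.8. *Let $A\succ\epsilon I$ and $n+1\le D_-/6$. For every sampling method there is an $f$ satisfying* (2.2), *with $10^{-4}\le f(0)-c\le1$, such that with probability at least $1/2$ none of the first $n$ values is below $f(0)$.*

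*Proof.* Let $P=A-\epsilon I$ and $Q=A+\epsilon I$, and write $P[x]$ for $x^TPx$. Take either $(M,\Pi)=(0,PQ/\epsilon)$ or $(M,\Pi)=(A,A^2/\epsilon)$, and put

$$X=\Pi+M-P,\qquad Y=\Pi+Q-M .$$

In the first case $X=PA/\epsilon$ and $Y=QA/\epsilon$. In the second, $X=Y=(A^2+\epsilon^2I)/\epsilon$. In both cases $P^2X^{-1}+Q^2Y^{-1}=2\epsilon I$, so we may define

$$H=P+P^2X^{-1}=Q-Q^2Y^{-1}\succ0 .$$

Let $u$ be a centered Gaussian vector with covariance $\Pi^{-1}$. Completing the square shows that, for every $x$,

$$\mathbf E\,e^{(P[x-u]-M[u]-H[x])/2}=\sqrt{\frac{\det\Pi}{\det X}},\qquad \mathbf E\,e^{(H[x]+M[u]-Q[x-u])/2}=\sqrt{\frac{\det\Pi}{\det Y}}.$$

Put $c=-M[u]-\frac12\log(\det Y/\det X)$. By Markov's inequality, each of the two inequalities

$$c+P[x-u]\le H[x]\le c+Q[x-u] \tag{3.6}$$

fails with probability at most $(\det\Pi)^{1/2}(\det X\det Y)^{-1/4}$. This number is $D^{-1/2}$ in the first case and $\det(I+E^2)^{-1/2}$ in the second. We use the case in which it is $1/D_-$.

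Let $g=\mathbf E|c|$. In the first case $c=-g<0$. In the second, $-c/g$ is a convex combination of squares of independent standard Gaussians, so $\mathbf E\,e^{500c/g}\le1001^{-1/2}$. In either case Markov's inequality gives $g/1000\le-c\le10g$ with probability at least $1-0.1-\sqrt{e/1001}>5/6$.

Replace $(u,c)$ by $(u/\sqrt{10g},\,c/(10g))$. By homogeneity the failure bound for (3.6) still holds at every $x$. Let $f(x)=H[x]$ where (3.6) holds, and $f(x)=c+A[x-u]$ elsewhere. Then (2.2) holds with $x^*=u$.

Consider the origin and the first $n$ points sampled for the function $H[x]$. Inequality (3.6) holds at all of them with probability at least $1-2(n+1)/D_-\ge2/3$. On that event $f(0)=0$ and the first $n$ values of $f$ are nonnegative. With probability at least $1/2$ we have both this event and $10^{-4}\le-c\le1$. Fubini's theorem completes the proof. □

Conversely, $f(0)-c\le1$ implies $\|x^*\|^2\le1/(\lambda_{\min}(A)-\epsilon)$, and seven calls of `sieve` then reduce $f-c$ below $10^{-4}$. So, when $\log\kappa$ is polynomially bounded in $N$, this task has polynomial cost if and only if $D$ is polynomially bounded. Moreover $\log D_-/\log D\to1$ as $\|E\|\to0$, whatever the spectrum of $A$.

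### 3.3. Global Theory.

In the model problem the Hessian cannot be recovered from $f$. For example, $f(x)=\|x\|^2$ is consistent with every Hessian between $2I/(1+\epsilon)$ and $2I/(1-\epsilon)$. Algorithm `restart` does not need to recover it, because any quadruple that is never rejected delivers the desired rate.

LEMMA 3.9. *Let Assumption 2.1 hold and let $\epsilon<\epsilon'<1$. Let* `step` *be* `sieve` *or* `simplex`, *for $A=I$ and noise level $\epsilon'$. Let $n_0$ bound its number of evaluations, and let $\beta$ be its reduction factor from Theorem 3.2 or Lemma 3.3. If $\beta<1$, then* `restart` *attains the rate $\log(1/\beta)/n_0$.*

*Proof.* Let $c=f_s(x^*)$. By Taylor's theorem there are a rational matrix $W_*$, with $W_*^TW_*$ close to $\frac12\nabla^2f_s(x^*)$, and a neighborhood $\Omega$ of $x^*$ on which

$$\left|f(x)-c-\|W_*(x-x^*)\|^2\right|\le\epsilon'\|W_*(x-x^*)\|^2. \tag{3.7}$$

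Outside $\Omega$, $f-c\ge(1-\epsilon)(f_s-c)$ is bounded away from zero. Hence there are $\delta_0,K_0>0$ such that

$$\|x-x^*\|\le\delta_0\ \text{ and }\ f(b)\le f(x)\quad\Longrightarrow\quad\|b-x^*\|\le K_0\|x-x^*\|. \tag{3.8}$$

We first show that some quadruple is never rejected. Take $W=W_*$. Choose a rational $R$ so small that the set $\|W(x-x^*)\|\le(16N+1)R$ lies in $\Omega\cap B(x^*,\delta_0)$. Choose a rational $z_0$ with $\|W(z_0-x^*)\|\le R$. By (3.7) and induction, $\|W(z_i-x^*)\|\le\beta^iR$ for all $i$.

Pass $i$ evaluates a point $x$ with $\|W(x-x^*)\|\le(16N+1)\beta^iR$. By (3.8), from then on the best point satisfies $\|b-z_i\|\le K\beta^i$, with a constant $K$ that depends neither on $i$ nor on the earlier history. We may take $K$ rational. So `restart` never goes beyond this quadruple.

Now consider the quadruple at which `restart` remains, which may be an earlier one. Every point of the dense sequence is eventually evaluated, so $b_n\to x^*$ by (3.8). Passing to the limit in step 2(c) gives $\|z_i-x^*\|\le K\beta^i$ for every $i$. Thus pass $k$ evaluates a point within $O(\beta^k)$ of $x^*$. By (3.8), all later best points are within $O(\beta^k)$ of $x^*$ when $k$ is large. Pass $k$ ends after at most $n_0k+o(k)$ evaluations in total, and the lemma follows. □

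THEOREM 3.10. *Let $N\ge2$, $0<\epsilon<1$, and $\kappa=(1+\epsilon)/(1-\epsilon)$. The optimal rates for the problems in Assumption 2.1 satisfy*

$$\frac{\max\{\Psi(\epsilon),\,(1-\epsilon^2)^{N/2}\}}{CN^2\log(N\kappa)}\le\rho_d\le\rho_r\le9\Psi(\epsilon) \tag{3.9}$$

*and*

$$\log\frac1{\epsilon\sqrt{N+1}}\le(N+1)\rho_d\le\log\frac{200(N+1)^2}\epsilon. \tag{3.10}$$

*In particular* (1.3) *holds for both rates, and for fixed $\epsilon$*

$$\lim_{N\to\infty}\rho_d^{1/N}=\lim_{N\to\infty}\rho_r^{1/N}=\sqrt{1-\epsilon^2}.$$

*Proof.* The functions in Theorems 3.6 and 3.7 satisfy Assumption 2.1. This gives the upper bounds.

Apply Lemma 3.9 and let $\epsilon'\downarrow\epsilon$. With `sieve` we obtain

$$\rho_d\ge\frac{(1-\epsilon^2)^{N/2}}{CN^2\log(N\kappa)} .$$

With `simplex` we obtain the first inequality in (3.10), which is trivial if $\epsilon\sqrt{N+1}\ge1$.

It remains to compare these bounds with $\Psi$. Let $\epsilon_0=1/\sqrt{N+1}$. If $\epsilon\ge\epsilon_0/2$, then $\Psi(\epsilon)\le6(1-\epsilon^2)^{N/2}$ by (2.1). If $\epsilon<\epsilon_0/2$, then, since $\Psi(\epsilon_0)\le3/2$,

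$$\Psi(\epsilon)\le\log(\epsilon_0/\epsilon)+\Psi(\epsilon_0)\le4\log(\epsilon_0/\epsilon)\le4(N+1)\rho_d .$$

This proves (3.9). The remaining assertions follow from (2.1). □

The time at which the rate of Theorem 3.10 sets in depends on $f$. Our last result shows that this is unavoidable when $\epsilon$ is fixed and $N$ is large. With an unknown Hessian, a guarantee that is uniform in $f$ costs exponentially more per digit, even for well conditioned quadratics.

THEOREM 3.11. *Let $\nu=1-\epsilon/2$ and $\theta=\epsilon/\sqrt{\nu+\epsilon(1-\nu)}$, so that $\epsilon<\theta<1$. Let $L=\log(\sqrt{(1-\epsilon)/2}/\delta)>0$. Suppose that a method samples a point at distance less than $\delta$ from $x^*$ within $n$ evaluations, with probability at least $1/2$, whenever* (1.2) *holds and $f_s$ is a quadratic with $I\preceq\nabla^2f_s\preceq2I$ and $\|x^*\|\le1$. Then*

$$n\ge\frac{(1-\theta^2)^{-(N-1)/2}}{2\log(8/\epsilon^2)}\,L .$$

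*Proof.* Let $x^*=r\xi$, where $\xi$ is a uniform unit vector and, independently, $\log r$ is uniform on $[-L,0]$. Write $t=\xi^Tx$ and $T^2=\|x\|^2+\nu r^2$. Let $f_s=c+q$, where

$$q(x)=\|x\|^2-t^2+\nu(t-r)^2,\qquad c=-(1-\epsilon^2)\nu r^2 .$$

Call $x$ *hidden* if $|q(x)-T^2|\le\epsilon T^2$, that is, if

$$|(1-\nu)t^2+2\nu tr|\le\epsilon(\|x\|^2+\nu r^2). \tag{3.11}$$

Put $f(x)=(1-\epsilon^2)\|x\|^2=c+(1-\epsilon^2)T^2$ at hidden points, and $f=f_s$ elsewhere. Then (1.2) holds. Hidden points satisfy $\|x-x^*\|^2\ge q(x)\ge(1-\epsilon)r^2/2\ge\delta^2$.

Since $2|t|r\le\epsilon r^2+t^2/\epsilon$, a failure of (3.11) requires $|t|>\theta\|x\|$. Since $|t|\le\|x\|$, it also requires $\epsilon\|x\|/4<r<2\|x\|/\epsilon$. For fixed $x\ne0$ these two events are independent.

The variable $1-t^2/\|x\|^2$ has the Beta$((N-1)/2,1/2)$ law, which stochastically dominates Beta$((N-1)/2,1)$. So the first event has probability at most $(1-\theta^2)^{(N-1)/2}$. The second has probability at most $\log(8/\epsilon^2)/L$. As in Theorem 3.5, a union bound over the first $n$ points sampled for $(1-\epsilon^2)\|x\|^2$ completes the proof. □
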